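\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\begin{document}

\title{Quantum Graph Sparsification from Uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers and de Wolf showed that a quantum computer with QRAM and adjacency-list access can find an $\epsilon$-spectral sparsifier of a weighted undirected graph with $n$ nodes and $m$ edges in time $\tO(\sqrt{mn}/\epsilon)$, for $\epsilon\ge\sqrt{n/m}$.
We give a short proof of this theorem from three textbook tools: Grover search, Dijkstra's algorithm and the matrix Chernoff bound.
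It needs no Laplacian solver, no $k$-wise independent hashing and no quantum algorithm for shortest paths.
In each round, a few shortest-path forests of a uniform sample of the remaining edges identify half of those edges as having low leverage.
That half is replaced by a second uniform sample.
The algorithm also reduces the QRAM from $\tO(\sqrt{mn}/\epsilon)$ to $\tO(n)$ bits.
\end{abstract}

\section{Introduction and Summary}

Many computations on a dense graph $G$ can be run on a sparse substitute instead.
Following Spielman and Teng~\cite{ST}, a reweighted subgraph $H$ is called an \emph{$\epsilon$-spectral sparsifier} of $G$ when the two Laplacians satisfy
\[
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
\]
Classical algorithms find such an $H$ with $\tO(n/\epsilon^2)$ edges in time $\tO(m)$~\cite{ST,SS}, where $\tO$ hides factors polylogarithmic in $n$.
Apers and de Wolf~\cite{AdW} discovered that a quantum algorithm can do so in sublinear time, and deduced speedups for cut approximation and Laplacian solving.
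Their proof combines several substantial results.
This paper gives an elementary one.

\subsection{Main Result}

We prove the main theorem of~\cite{AdW}, in the same model and with a smaller bound on the memory.

\begin{theorem}[Quantum spectral sparsification]\label{thm:main}
Let $G$ be a simple undirected graph with $n$ nodes, $m$ edges and nonnegative weights, given by adjacency-list access, and let $\epsilon\ge\sqrt{n/m}$.
In the model of Section~\ref{sec:model}, there is a quantum algorithm that runs in time $\tO(\sqrt{mn}/\epsilon)$ and, with probability $1-O(1/n)$, outputs the weighted edge list of an $\epsilon$-spectral sparsifier of $G$ with $\tO(n/\epsilon^2)$ edges.
It uses $O(\log n)$ qubits, a QRAM of $\tO(n)$ bits, and $\tO(n/\epsilon^2)$ bits of ordinary classical memory.
\end{theorem}

The number of operations does not depend on the ratio between the weights.
The runtime is optimal up to polylogarithmic factors by a separate lower bound in~\cite{AdW}, which we do not revisit.
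We spend logarithms freely: our sparsifier has $O(n\log^9(n)/\epsilon^2)$ edges, whereas the proof in~\cite{AdW} gives $O(n\log(n)/\epsilon^2)$.
A classical algorithm such as~\cite{SS} can be run on the output if the smaller size is wanted.

\subsection{Quantum Algorithm}

The algorithm maintains a set $F$ of edges that are not yet accounted for.
It never writes $F$ down.
It only keeps a fast membership test, with which Grover search draws uniform samples from $F$.
A round has two parts.
\begin{enumerate}
\item
Draw $O(\log n)$ samples of $\tO(n)$ edges each from $F$, and grow a few shortest-path forests in each, classically.
Call an edge \emph{covered} if the forests of every sample provide a short path between its endpoints.
\item
Draw $K\in\tO(n/\epsilon^2)$ fresh edges from $F$, and add the covered ones to the output, scaled by about $|F|/K$.
Then remove all covered edges from $F$ by appending the forests to the test.
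\end{enumerate}
The forests cover their own sample and have a short description, so a union bound shows that they cover most of $F$.
Hence $F$ halves in each round.
By Markov's inequality, an edge that is repeatedly covered by such small samples has leverage $\tO(n/|F|)$, so uniform sampling approximates the covered edges well.
While $|F|\ge K$, a round costs $\tO(K\sqrt{m/K})=\tO(\sqrt{mn}/\epsilon)$.
Once $|F|\in O(K)$, the same time suffices to list $F$.

\subsection{Prior Work}

\paragraph{Earlier proofs.}
Apers and de Wolf~\cite{AdW} implement the spanner-based algorithm of Koutis and Xu~\cite{KX}.
They build the spanners from~\cite{TZ} and a corrected version of the quantum shortest-path algorithm of~\cite{DHHM}.
The algorithm needs a consistent coin for each of the $m$ edges, which they simulate using the polynomial method and the hash functions of~\cite{CPT}.
This gives time $\tO(\sqrt{mn}/\epsilon^2)$.
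A second stage saves a factor $1/\epsilon$ with the resistance oracle of Spielman and Srivastava~\cite{SS}, which rests on random projections and a near-linear time Laplacian solver.

The simplest later proof that we know is due to Apers and Gribling~\cite{AG}, and applies to general tall matrices.
It replaces spanners by the repeated halving of Cohen et al.~\cite{CLMMPS}.
It still simulates a long random string, and it needs a fast Laplacian solver to avoid an additive matrix-multiplication cost on graphs.
Lu, Ren, Liu and Tang~\cite{LRLT} give a version of repeated halving for unweighted graphs that counts only queries.

Table~\ref{tab:tools} compares the ingredients.
The earlier algorithms halve the edge set by coin flips, which must be remembered.
We halve it by a rule that fits in a table of size $\tO(n)$, and that rule involves only path lengths.

\begin{table}[ht]
\centering
\def\arraystretch{1.2}
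\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{AdW} & \cite{AG}, on graphs & This paper\\
\hline
Grover search and matrix concentration & yes & yes & yes\\
Shortest paths & quantum & no & Dijkstra\\
Simulated random string & yes & yes & no\\
Laplacian solver and random projections & yes & yes & no\\
\hline
\end{tabular}
\caption{Tools used to reach time $\tO(\sqrt{mn}/\epsilon)$.}\label{tab:tools}
\end{table}

\paragraph{Origin of the ideas.}
Our individual steps are known techniques, and our contribution is the way they are combined.
The closest classical work is by Kapralov and Panigrahy~\cite{KP}, who bound effective resistances through short paths in random subgraphs and detect these paths with distance oracles.
Claim~\ref{claim:leverage} is a variant of their bound.
Baumann and Z\"ocklein~\cite{BZ} recently replaced the oracles by low-diameter decompositions.
Our forests are the nearest-seed sketches of Das Sarma, Gollapudi, Najork and Panigrahy~\cite{DGNP}, and the ball-growing argument of Claim~\ref{claim:sample} follows that line of work~\cite{Bou,TZ}.
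Claim~\ref{claim:occam} is Occam's razor from learning theory~\cite{BEHW}.

Sparsifying half of the edges and recursing on the rest goes back to~\cite{ST}, and bounding leverage scores from uniform samples to~\cite{CLMMPS}.
Filtering a large input through a small sample is the method of Clarkson~\cite{Cla} and of Karger, Klein and Tarjan~\cite{KKT}.
Objois and Vladu~\cite{OV} combine Clarkson's method with Grover search for linear programs, and Liu, Gao, Ji and Ying~\cite{LGJY} use independent quantum samples to sparsify hypergraphs.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model and states the two facts that we cite.
Section~\ref{sec:alg} proves Theorem~\ref{thm:main} from a purely classical lemma, and Section~\ref{sec:lemma} proves that lemma.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $\ell=\lceil\log_2 n\rceil$, so that $\exp(-\ell)\le2^{-\ell}\le1/n$.

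\subsection{Computational Model}\label{sec:model}

As in~\cite{AdW}, a classical computer runs quantum subroutines on $O(\log n)$ qubits.
These may query the input in superposition, and may read in superposition from a classically written memory, the QRAM.
Time counts gates, input queries and memory operations.
We treat a weight or a path length as one word of $O(\log n)$ bits, with exact arithmetic at cost $\tO(1)$.
This convention is implicit in the shortest-path computations of~\cite{AdW}; we return to it at the end of Section~\ref{sec:lemma}.

\subsection{Graphs, Queries and Tests}

Let $G=(V,E,w)$.
For an edge $e=\{u,v\}$, let $L_e$ be the symmetric matrix with $x^\top L_ex=w_e(x_u-x_v)^2$.
For a set or multiset $S$ of edges put $L_S=\sum_{e\in S}L_e$, so that $L_G=L_E$.
We say that $e$ has \emph{leverage at most $\tau$} if $L_e\preceq\tau L_G$.
The \emph{length} of an edge of positive weight is $1/w_e$.

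An adjacency-list query returns the degree of a node, or its $i$-th neighbor and the weight of that edge.
We first read all degrees and store their prefix sums in QRAM, in time $\tO(n)$.
Binary search then maps an index in $\{1,\dots,2m\}$ to an edge in time $\tO(1)$, and every edge has exactly two indices.
So we can pick uniform edges of $E$ and run Grover search over $E$.

Call $F\subseteq E$ \emph{testable} if membership in $F$ can be computed reversibly from the endpoints and weight of an edge, in time $\tO(1)$ and on $O(\log n)$ qubits, using tables in QRAM.
Complements of testable sets are testable, and so are unions and intersections of $\tO(1)$ of them.
Indeed, run the tests one by one, adding each answer to a counter and then uncomputing the test; read the result off the counter; and undo the count.
We nest this construction only to constant depth.

\subsection{Grover Search and Matrix Concentration}

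\begin{fact}[Grover search \cite{Gro,BBHT}]\label{fact:grover}
Let $F\subseteq E$ be testable and let $1\le K\le m$ be given.
Each of the following can be done on $O(\log n)$ qubits, with no further QRAM and with failure probability at most $n^{-c}$ for any desired constant $c$.
\begin{enumerate}
\item[(a)] If $|F|\ge K$, draw a uniformly random edge of $F$ in time $\tO(\sqrt{m/K})$.
\item[(b)] If $|F|\le K$, list $F$ in time $\tO(\sqrt{mK})$.
\end{enumerate}
\end{fact}

Part (a) is search with an unknown number of solutions, cut off after $O(\sqrt{m/K})$ iterations and repeated $O(\log n)$ times.
All solutions have equal amplitude throughout, so the one found is exactly uniform.
Part (b) follows by coupon collecting: for each power of two $j\le K$, run (a) with $j$ in place of $K$ a total of $O(j\log n)$ times, and keep every element of $F$ found.
The runs with $j\le|F|<2j$ find all of $F$.

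\begin{fact}[Matrix Chernoff bound {\cite[Theorem 1.1]{Tro}}]\label{fact:chernoff}
Let $A\succeq0$ be a $d\times d$ matrix, $\rho>0$ and $0<\eta\le1$.
Let $X$ be a finite sum of independent random matrices $X_i$ with $0\preceq X_i\preceq\rho A$, and suppose that $\Exp X\preceq A$.
Then, except with probability $2d\exp(-\eta^2/(3\rho))$,
\[
-\eta A\preceq X-\Exp X\preceq\eta A .
\]
\end{fact}

The familiar case is $\Exp X=A=I$.
To reduce to it, add $A-\Exp X$ to the sum in $\lceil1/\rho\rceil$ equal deterministic pieces, and conjugate by $A^{-1/2}$ on the image of $A$.

\section{Quantum Sparsification Algorithm}\label{sec:alg}

The algorithm relies on the following lemma, whose proof is in Section~\ref{sec:lemma}.

\begin{lemma}[Halving]\label{lem:half}
There is an integer $N\in O(n\log^5n)$, with $N\ge n$, for which the following holds.
Let $F\subseteq E$ be a nonempty set of edges of positive weight.
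From $N$ independent uniform samples of $F$, a classical algorithm computes in time $\tO(n)$ a table of $\tO(n)$ bits that defines a testable set $C\subseteq E$.
With probability $1-O(\ell/n^2)$,
\begin{enumerate}
\item[(i)] $|F\setminus C|\le|F|/2$, and
\item[(ii)] every edge of $C$ has leverage at most $2N/|F|$.
\end{enumerate}
\end{lemma}

We may assume that $\epsilon<1$, since otherwise the empty graph is a sparsifier.
In particular $n\le m$.
Set
\[
\eta=\frac{\epsilon}{6\ell},\qquad K=\Big\lceil\frac{18\ell N}{\eta^2}\Big\rceil\in\tO(n/\epsilon^2).
\]
If $m\le4K$ we output $G$ itself, in time $\tO(m)\subseteq\tO(\sqrt{mK})$.
Otherwise we run Algorithm~\ref{alg:main}.
All samples are independent, and the weights of repeated edges in $H$ are added.

\begin{algorithm}[H]
\caption{$H=\mathbf{Sparsify}(G,\epsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\State let $F=\{e\in E: w_e>0\}$ and let $H$ be empty
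\For{at most $2\ell$ rounds}
\State pick $K$ uniform edges of $E$, and let $M$ be $m/K$ times the number that lie in $F$\label{step:count}
\If{$M\le2K$}
\State list $F$ by Fact~\ref{fact:grover}(b) with bound $4K$, add it to $H$ with its original weights, and \Return $H$\label{step:list}
\EndIf
\State draw $N$ edges of $F$ by Fact~\ref{fact:grover}(a), and compute $C$ by Lemma~\ref{lem:half}\label{step:learn}
\State draw $K$ more edges of $F$, and add each drawn $e$ that lies in $C$ to $H$ with weight $w_eM/K$\label{step:sample}
\State replace $F$ by $F\setminus C$ \Comment{implicitly, by storing the table for $C$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one round and condition on the earlier ones, so that $F$ is fixed.
We apply Fact~\ref{fact:chernoff} twice with $\rho=2N/K$.
Since $\eta^2/(3\rho)\ge3\ell$, each application fails with probability at most $2/n^2$.

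\emph{The estimate $M$.}
The number $M$ has mean $|F|$ and is a sum of independent terms in $[0,m/K]$, where $m/K\le n^2/K\le n\le\rho K$.
Fact~\ref{fact:chernoff} with $d=1$ and $A=\max(|F|,K)$ gives
\begin{equation}\label{eq:count}
\big|M-|F|\big|\le\eta\max(|F|,K).
\end{equation}
If $M\le2K$, then $|F|\le4K$, as step~\ref{step:list} requires.
If $M>2K$, then $|F|>K$, as steps~\ref{step:learn} and~\ref{step:sample} require, and $M/|F|\in[1-\eta,1+\eta]$.

\emph{The error of one round.}
Suppose that $M>2K$, and condition on a set $C$ that satisfies (i) and~(ii).
Let $e_1,\dots,e_K$ be the edges drawn in step~\ref{step:sample}.
Put $X_i=(|F|/K)L_{e_i}$ if $e_i\in C$, and $X_i=0$ otherwise.
Then $X_i\preceq\rho L_G$ by (ii), and $X=\sum_iX_i$ has mean $L_{F\cap C}\preceq L_G$.
Fact~\ref{fact:chernoff} with $A=L_G$ gives $-\eta L_G\preceq X-L_{F\cap C}\preceq\eta L_G$, and in particular $0\preceq X\preceq2L_G$.
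The edges added to $H$ have Laplacian $(M/|F|)X$, which therefore satisfies
\begin{equation}\label{eq:round}
-3\eta L_G\preceq\frac{M}{|F|}X-L_{F\cap C}\preceq3\eta L_G .
\end{equation}

\emph{All rounds.}
A round makes at most $N+K\le2K\le n^2$ calls to Fact~\ref{fact:grover}.
Taking $c=4$ there, it fails with probability $O(\ell/n^2)$.
So all rounds succeed with probability $1-O(\ell^2/n^2)\ge1-O(1/n)$.
In that case $|F|$ starts below $n^2/2$ and halves in each round by (i).
It is thus at most $K$ by the start of round $2\ell$, and by~\eqref{eq:count} the algorithm returns in that round at the latest.
The sets $F\cap C$ of the successive rounds, together with the final $F$, partition the edges of positive weight.
The final $F$ is copied exactly, so summing~\eqref{eq:round} and using $2\ell\cdot3\eta=\epsilon$ gives
\[
-\epsilon L_G\preceq L_H-L_G\preceq\epsilon L_G .
\]
The graph $H$ has at most $(2\ell+4)K\in O(n\log^9(n)/\epsilon^2)$ edges.

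\emph{Resources.}
At all times $F$ consists of the edges of positive weight outside at most $2\ell$ testable sets, so it is testable.
A round takes quantum time $\tO(K\sqrt{m/K})$ and classical time $\tO(K)$.
As $K\le m$, the total is $\tO(\sqrt{mK})=\tO(\sqrt{mn}/\epsilon)$.
Every step has a fixed time budget, so this bound also holds on runs that fail.
Only the prefix sums and the tables are read in superposition, and they occupy $\tO(n)$ bits.
The samples and $H$ occupy $\tO(K)$ bits.
\end{proof}

\section{Finding Edges of Low Leverage}\label{sec:lemma}

It remains to prove Lemma~\ref{lem:half}.
Everything in this section is classical.

\subsection{Covering Edges by Forests}

A \emph{rooted forest} $T$ is a forest on the node set $V$, made of edges of $G$ of positive weight, with one root in each tree.
The \emph{depth} $d_T(u)$ is the length of the path from $u$ to its root.
We say that $T$ \emph{covers} the edge $e=\{u,v\}$ if
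\[
u\text{ and }v\text{ have the same root}\qquad\text{and}\qquad w_e\big(d_T(u)+d_T(v)\big)\le4\ell .
\]
A tuple of forests covers $e$ if at least one of its members does.
Algorithm~\ref{alg:half} uses the parameters
\[
r=44\ell^2,\qquad k=16\ell^2rn,\qquad N=4\ell k .
\]

\begin{algorithm}[H]
\caption{$C=\mathbf{Halve}(F)$}\label{alg:half}
\begin{algorithmic}[1]
\For{each of $4\ell$ independent trials}
\State let $S$ be a multiset of $k$ independent uniform edges of $F$, with their original weights
\For{each of $r$ independent repetitions}
\State pick $j\in\{1,\dots,\ell\}$ uniformly, and make each node a \emph{seed} independently with probability $2^{-j}$
\State in $(V,S)$, grow a shortest-path forest that joins each node to a nearest seed, its root
\State store the root and the depth of every node
\EndFor
\EndFor
\State define $C$ as the set of edges that, in every trial, are covered by the $r$ forests of that trial
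\end{algorithmic}
\end{algorithm}

A node that cannot reach any seed forms a tree by itself.
Each forest takes one run of Dijkstra's algorithm, started from all seeds at once.
The algorithm therefore uses $N$ samples, time $\tO(n)$ and a table of $\tO(n)$ bits.
Four lookups and a constant number of arithmetic operations decide whether a given forest covers a given edge, so $C$ is testable.

\subsection{Analysis}

The three claims below concern a single trial.
The first says that the forests cover their own sample.

\begin{claim}\label{claim:sample}
With probability at least $1-1/n^2$, the $r$ forests cover every edge of $S$.
\end{claim}
\begin{proof}
Fix $S$ and $e=\{u,v\}\in S$, and measure distances in $(V,S)$ in units of $1/w_e$.
Let $B_i$ be the set of nodes at distance at most $2i$ from $u$.
Since $|B_0|=1$ and $|B_\ell|\le2^\ell$, some $0\le i<\ell$ has $|B_{i+1}|\le2|B_i|$.

Suppose that $B_{i+1}$ contains exactly one seed $z$, and that $z\in B_i$.
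Then $z$ is within distance $2i$ of $u$ and $2i+1$ of $v$.
Every other seed is farther than $2i+2$ from $u$, and hence farther than $2i+1$ from $v$.
So $z$ is the root of both nodes, their depths sum to at most $4i+1\le4\ell$, and $e$ is covered.

Let $b=|B_{i+1}|$, and note that $2\le b\le 2^\ell$.
With probability $1/\ell$, the rate $p=2^{-j}$ satisfies $1/(2b)<p\le1/b$.
The event above then has probability
\[
|B_i|\,p\,(1-p)^{b-1}\ge\frac b2\cdot\frac1{2b}\cdot\exp(-1)>\frac1{11}.
\]
Hence all $r$ forests miss $e$ with probability at most $\exp(-r/(11\ell))=\exp(-4\ell)\le n^{-4}$.
A union bound over the at most $n^2$ distinct edges of $S$ finishes the proof.
\end{proof}

There are so few tuples of forests that covering the sample forces covering most of $F$.

\begin{claim}\label{claim:occam}
With probability at least $1-2/n^2$, the $r$ forests cover all but at most $|F|/(8\ell)$ edges of $F$.
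\end{claim}
\begin{proof}
Call an $r$-tuple of rooted forests \emph{bad} if it leaves more than $|F|/(8\ell)$ edges of $F$ uncovered.
This notion depends on $G$ and $F$, but not on $S$.
A fixed bad tuple covers all of $S$ with probability at most
\[
\Big(1-\frac1{8\ell}\Big)^k\le\exp(-2\ell rn)\le n^{-2rn}.
\]
A rooted forest is determined by the parent of each node, a root being its own parent.
So there are at most $n^{rn}$ tuples.
Except with probability $n^{-rn}\le1/n^2$, then, no bad tuple covers all of $S$.
Now apply Claim~\ref{claim:sample}.
\end{proof}

On the other hand, a small sample is unlikely to cover an edge of high leverage.

\begin{claim}\label{claim:leverage}
If $L_e\not\preceq(2N/|F|)L_G$, then the $r$ forests cover $e$ with probability at most $1/2$.
\end{claim}
\begin{proof}
Fix $x\in\mathbb R^V$ with $x^\top L_ex>(2N/|F|)\,x^\top L_Gx$.
If $e=\{u,v\}$ is covered, then $S$ contains a $u$--$v$ path $P$ of length at most $4\ell/w_e$.
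Writing $x_u-x_v$ as a sum of differences along $P$, Cauchy--Schwarz gives
\[
x^\top L_ex=w_e(x_u-x_v)^2\le w_e\Big(\sum_{f\in P}\frac1{w_f}\Big)\Big(\sum_{f\in P}x^\top L_fx\Big)\le4\ell\,x^\top L_Sx .
\]
The right-hand side is nonnegative.
Since $\Exp L_S=(k/|F|)L_F$ and $N=4\ell k$, its mean is at most $(N/|F|)\,x^\top L_Gx<\frac12x^\top L_ex$.
The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
By Claim~\ref{claim:occam}, except with probability $8\ell/n^2$, each of the $4\ell$ trials leaves at most $|F|/(8\ell)$ edges of $F$ uncovered.
This gives (i).
By Claim~\ref{claim:leverage}, an edge that violates the bound in (ii) is covered in all trials with probability at most $2^{-4\ell}\le n^{-4}$.
A union bound over the edges gives (ii), except with probability $1/n^2$.
\end{proof}

\paragraph{A remark on arithmetic.}
For integer weights of $O(\log n)$ bits, exact arithmetic need not be assumed.
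Apply Lemma~\ref{lem:half} to $G$ with its positive weights rounded down to powers of two, so that all depths are dyadic numbers of $O(\log n)$ bits.
For the original weights, (ii) then holds with $4N$ in place of $2N$, and doubling $K$ compensates for this.
The output weights are ratios of $O(\log n)$-bit integers.

\end{document}
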